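\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Observation}{Observation}
\newtheorem{Remark}{Remark}
\newcommand{\bA}{{\bm A}}\newcommand{\bB}{{\bm B}}\newcommand{\bD}{{\bm D}}
\newcommand{\bI}{{\bm I}}\newcommand{\bX}{{\bm X}}
\newcommand{\ba}{{\bm a}}\newcommand{\bb}{{\bm b}}\newcommand{\bd}{{\bm d}}
\newcommand{\bh}{{\bm h}}\newcommand{\bu}{{\bm u}}\newcommand{\bv}{{\bm v}}
\newcommand{\bx}{{\bm x}}\newcommand{\by}{{\bm y}}\newcommand{\bz}{{\bm z}}
\newcommand{\one}{{\bf 1}}\newcommand{\supp}{{\rm supp}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill\textbf{Q.E.D.}\medskip}

\begin{document}
\title{Active Sensing of Social Networks with\\ Weakly Trusted Stubborn Agents}
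\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wai, Scaglione and Leshem proposed to learn the trust matrix of a DeGroot network from the steady states induced by randomly placed stubborn agents. Their recovery theorem concerns an $\ell_0$ program with noiseless data, and it requires every ordinary agent to give most of its trust to the stubborn agents. We prove that a linear program recovers the network, stably under noise, at any positive level of trust $\eta$. Three stubborn contacts per agent are enough, provided that no contact receives more than a fixed fraction $\theta<1/2$ of this trust. The constant $1/2$ is sharp. With $n$ ordinary agents of in-degree at most $k$ and logarithmically many, comparably trusted contacts, $O(\eta^{-2}k\log(n/k))$ stubborn agents suffice. Any method needs $\Omega(\min\{n,\,k\eta^{-2}+k\log(n/k)\})$ of them when $\eta\le 1/2$ and $k\ge\eta^{-2}+\log n$. For almost all weights, the $\ell_0$ program needs only slightly more than $k$ stubborn agents and no condition on trust. A counterexample shows that the count stated in the earlier theorem does not suffice for all weights.
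\end{abstract}

\begin{IEEEkeywords}
DeGroot model, expander graphs, linear programming, network identification, stubborn agents
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{redicting} or steering the opinions in a social network requires knowing who trusts whom, and by how much. These weights are seldom observable. Under the DeGroot model \cite{degroot} they cannot be read from the final opinions either, since the agents end up agreeing. Stubborn agents prevent this agreement, and the steady states that they induce depend on the network.

Wai, Scaglione and Leshem \cite{wsl} turned this effect into a sensing method. They attach each ordinary agent to $d$ random stubborn agents and search for the sparsest network that explains the steady states. Their main theorem states that this search succeeds when the stubborn agents are numerous enough and trusted enough. The analysis treats the exchanges among ordinary agents as a small perturbation. It therefore applies only when each agent trusts the probes more than all of its own neighbors together. It does not cover noise, or the $\ell_1$ program that is solved in practice.

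Guarantees have also been obtained in neighboring models. The work \cite{rids} analyzes $\ell_1$ recovery from perturbation experiments, assuming that a first order approximation of the steady state is exact. Sparse recovery in the Friedkin--Johnsen model, where every agent is excited by its own observed initial opinion, is studied in \cite{rtd}; see also the survey \cite{survey}. The design of inputs for sparse network reconstruction is considered in \cite{hayden}, and generic identifiability with a known topology in \cite{hgb}. We are not aware of a result for the model of \cite{wsl} that allows weak trust, or of a guarantee for its $\ell_1$ program.

This paper gives both, for the same random placement. The main step is an inequality that carries a null space property through the network dynamics without any perturbation argument. We combine it with a null space property for expanders with unknown weights, which holds with an arbitrarily small constant already at $d=3$ (Theorem~\ref{thm:main}). In the other direction, we turn concentrated null vectors into pairs of sparse networks with equal steady states. This yields lower bounds for every estimator (Theorem~\ref{thm:conv}). Lastly, we show that the theorem of \cite{wsl} fails for certain weights (Proposition~\ref{prop:ce}), whereas for almost all weights its conclusion holds with far fewer stubborn agents (Theorem~\ref{thm:gen}).

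Several of our tools are borrowed. Counting the collisions of an expander in order of magnitude is due to Berinde et al.\ \cite{bgiks}. The growth of $\ell_1$ mass along a tree is used for $\pm1$ matrices in \cite{gmm}, and closing a set under short paths is a device from proof complexity, e.g., \cite{bck}. The null vectors behind Theorem~\ref{thm:conv}(a) are found as in the lower bounds for stable compressed sensing \cite{nnw,fpru}. Theorem~\ref{thm:gen} uses two familiar facts: generic ranks are governed by matchings \cite{kdxh,hgb}, and $k+1$ generic measurements determine a fixed $k$-sparse vector \cite[Ch.~2]{fr}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:sense} formulates the sensing problem and presents the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\textbf{\emph{Notation:}} We write $[n]=\{1,\dots,n\}$. The $j$th row of a matrix $\bX$, viewed as a column, is $\bx_j$. The vector $\bv_S$ agrees with $\bv$ on $S$ and is zero elsewhere, and $\one_S$ is the indicator of $S$. The $\ell_1$ distance from $\bv$ to the $k$-sparse vectors is ${\rm tail}_k(\bv)$. Logarithms are natural and $H$ is the binary entropy function.

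\section{Opinion Dynamics Model}\label{sec:model}
There are $n$ ordinary agents and $m$ stubborn agents; these numbers are $n-n_s$ and $n_s$ in \cite{wsl}. During a discussion the stubborn opinions $\bz$ stay fixed, and the expected ordinary opinions are updated by $\by\leftarrow\bD\by+\bB\bz$. A \emph{network} is a pair of non-negative matrices $\bB\in\mathbb{R}^{n\times m}$ and $\bD\in\mathbb{R}^{n\times n}$ with $\bB\one+\bD\one=\one$. Self trust cannot be inferred from steady states \cite[Lemma~1]{wsl}, so we work with relative trust and take the diagonal of $\bD$ to be zero.

\subsection{Trust in the Stubborn Agents}
A \emph{placement} assigns to each ordinary agent $j$ a set $\Omega_j\subseteq[m]$ of $d$ stubborn contacts. In the \emph{random placement}, these sets are independent and uniform.

\begin{Assumption}
The placement is known and $\supp(\bb_j)\subseteq\Omega_j$. The total trust $\eta_j=\sum_sB_{js}$ is positive for every $j$.
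\end{Assumption}

The entries of $\bB$ are unknown, and we do not assume that the graph of $\bD$ is connected. It is useful to separate the amount of trust from the way it is divided.

\begin{Def}
The \emph{share matrix} $\bA$ is the row-stochastic matrix with entries $A_{js}=B_{js}/\eta_j$. An \emph{$(\eta,\theta)$-network} is one with $\eta_j\ge\eta$ and $A_{js}\le\theta$ for all $j,s$.
\end{Def}

The row sums of $\bD$ are $1-\eta_j<1$. Hence the expected opinions converge to $\bX\bz$, where
\begin{equation}\label{eq:X}
\bX=(\bI-\bD)^{-1}\bB,\qquad\text{that is,}\qquad \bx_i=\bX^T\bd_i+\bb_i\quad\forall\,i .
\end{equation}
The matrix $\bX$ is row-stochastic.

\section{Network Sensing via Weakly Trusted Stubborn Agents}\label{sec:sense}
Let the columns of ${\bm Z}$ and $\hat{\bm Y}$ hold the stubborn opinions and the measured steady states of several discussions. If ${\bm Z}$ has rank $m$, then $\hat\bX=\hat{\bm Y}{\bm Z}^\dagger$ estimates $\bX$. We suppose that $\|\hat\bx_j-\bx_j\|_1\le\epsilon$ for all $j$. Row $i$ of the network is estimated by the linear program
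\begin{equation}\label{eq:lp}
\begin{array}{rl}
\displaystyle\min_{\bd\ge{\bf 0},\,\bb\ge{\bf 0}}&\|\bd\|_1\\
{\rm s.t.}&\|\hat\bx_i-\hat\bX^T\bd-\bb\|_1\le2\epsilon,\quad \one^T\bd+\one^T\bb=1,\\
&i\notin\supp(\bd),\quad\supp(\bb)\subseteq\Omega_i .
\end{array}
\end{equation}
The \emph{$\ell_0$ program} is \eqref{eq:lp} with $\epsilon=0$ and the objective $\|\bd\|_0$. For noiseless data, these are the two sparse programs of \cite{wsl}, written row by row. Our recovery guarantees remain valid if a known superset of $\supp(\bd_i)$ is imposed as well.

For comparison, we recall \cite[Theorem~1]{wsl}. Let $n_i$ be the number of candidate neighbors of agent $i$, and let $\beta_i'=(m-d)/n_i$. Let $b_{min}$ and $b_{max}$ be the extreme weights on the random placement. The theorem asserts that the $\ell_0$ program succeeds with probability tending to one if $\|\bd_i\|_0\le\alpha_in_i/2$, where $\alpha_i<\beta_i'$, and
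\begin{gather}
d>\max\Big\{4,\;1+\frac{H(\alpha_i)+\beta_i'H(\alpha_i/\beta_i')}{\alpha_i\log(\beta_i'/\alpha_i)}\Big\},\label{eq:old1}\\
(2d-3)\,b_{min}>1+2b_{max}.\label{eq:old2}
\end{gather}

\begin{Observation}\label{obs}
Condition \eqref{eq:old2} implies $\eta_j>1/2$, $A_{js}<1/3$ and $d\ge6$.
\end{Observation}

Indeed, $\eta_j\ge db_{min}>d/(2d-3)$. Also $db_{min}\le1$ gives $2b_{max}<(d-3)b_{min}$. Thus $d>5$ and $A_{js}\le b_{max}/(b_{max}+(d-1)b_{min})<1/3$.

\subsection{Recovery Conditions at Any Level of Trust}
Our main result replaces \eqref{eq:old2} by $\eta>0$ and $\theta<1/2$.

\begin{Theorem}\label{thm:main}
Let $d\ge3$, $k\ge1$, $0<\eta\le1$ and $1/d\le\theta<1/2$. Put $\sigma=1-2\theta$ and $\lambda=(1-\theta)/\theta$. Choose $(t,K,C)$ in either of the following ways:
\begin{enumerate}
\item[(a)] $t=1+\frac1{10L}$, $K=5L(k+1)$ and $C=4/\sigma^3$, where $L=\big\lceil\log\frac{16}{\eta\sigma^3}\big/\log\lambda\big\rceil$;
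\item[(b)] any $t$ with $1<t\le\eta/(24\theta)$, if there is one, $K=2k$ and $C=1$.
\end{enumerate}
Suppose that $K\le n$, $0<\delta\le1/2$ and
\begin{equation}\label{eq:m}
m\ge\frac{ed^2K}{t}\Big(\frac{en}{\delta K}\Big)^{1/t}.
\end{equation}
Then, except with probability at most $\min\{\delta,\,6K^{-2\min\{t-1,1\}}\}$, the random placement has the following property. For every $(\eta,\theta)$-network on it and every $i$, each solution $(\hat\bd,\hat\bb)$ of \eqref{eq:lp} satisfies
\begin{equation}\label{eq:err}
\|\hat\bd-\bd_i\|_1\le\frac8\eta\,{\rm tail}_k(\bd_i)+\frac{32C}{\eta^2}\,\epsilon,\qquad
\|\hat\bb-\bb_i\|_1\le\|\hat\bd-\bd_i\|_1+4\epsilon .
\end{equation}
If $\epsilon=0$ and $\|\bd_i\|_0\le k$, then $(\bd_i,\bb_i)$ is the unique solution of both \eqref{eq:lp} and the $\ell_0$ program.
\end{Theorem}

The proof is given in Appendix~\ref{app:main}. As in \cite{wsl}, we discard the equations indexed by $\Omega_i$, and the randomness is used only to obtain an expander. The network and its weights may therefore depend on the placement. The two choices of parameters serve two regimes.

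\begin{Corollary}\label{cor}
(a) Fix $d\ge3$, $\theta<1/2$, $\eta>0$ and $\beta>0$. There is an $\alpha>0$ such that, for $m\ge\beta n$ and $k=\lfloor\alpha n\rfloor$, the conclusion of Theorem~\ref{thm:main} holds with probability tending to one as $n\to\infty$.

(b) Let $\kappa\ge1$ and $k\le n/2$. The conclusion holds with probability at least $1-\delta$ for $\theta=\kappa/d$, $C=1$ and suitable
\[
d=O\Big(\frac\kappa\eta\log\frac n{\delta k}\Big),\qquad m=O\Big(\frac{\kappa^2}{\eta^2}\,k\log\frac n{\delta k}\Big).
\]
\end{Corollary}

For (a), take $\delta=1/2$, so that the right side of \eqref{eq:m} is $O(\alpha^{1-1/t}n)$. For (b), take $t=\log\frac{en}{2\delta k}$ and $d=\lceil24\kappa t/\eta\rceil$, so that \eqref{eq:m} reads $m\ge2e^2kd^2/t$.

Part (a) is the regime of \cite{wsl}. By Observation~\ref{obs}, the single choice $(\eta,\theta)=(1/2,1/3)$ already covers all weights allowed there. The constant $\alpha$ is much smaller than \eqref{eq:old1} would give, and Proposition~\ref{prop:ce} below shows that \eqref{eq:old1} cannot be kept. Part (b) shows that a network of bounded degree can be sensed with $O(\log n)$ stubborn agents.

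\begin{Remark}
The bound \eqref{eq:err} for row $i$ assumes nothing about the sparsity of the other rows. In a network with a heavy-tailed degree distribution, noiseless data thus reveal exactly the rows of all agents with at most $k$ ordinary neighbors, whatever the hubs do.
\end{Remark}

\subsection{Necessary Number of Stubborn Agents}
The next bounds apply to any estimator, even one that has noiseless data and knows $\bA$.

\begin{Def}
A row-stochastic $\bA\in\mathbb{R}^{n\times m}$ is \emph{$(\eta,k)$-revealing} if distinct networks with share matrix $\bA$, $\min_j\eta_j\ge\eta$ and $\max_j\|\bd_j\|_0\le k$ always have distinct matrices $\bX$.
\end{Def}

\begin{Theorem}\label{thm:conv}
(a) There is an absolute constant $c>0$ such that, for $0<\eta\le1/2$ and $1\le k\le n$, every $(\eta,k)$-revealing matrix satisfies
\begin{equation}\label{eq:lb}
m\ge c\min\big\{n,\;k^2,\;k\eta^{-2}+k\log(n/k)\big\}.
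\end{equation}
(b) Let $1/2<\theta<1$, $0<\eta\le(2\theta-1)/3$, $m\le k^2$ and $m+2\lceil m/k\rceil<n$. Every placement with $d\ge2$ supports a share matrix that is not $(\eta,k)$-revealing and whose entries on the placement lie in $[\frac{1-\theta}{d-1},\theta]$.
\end{Theorem}

The proof is given in Appendix~\ref{app:conv}. The term $k^2$ in \eqref{eq:lb} is inactive once $k\ge\eta^{-2}+\log n$. In this range, Corollary~\ref{cor}(b) is optimal up to a constant factor for fixed $\eta\le1/2$, $\kappa$ and $\delta$, and its exponent of $\eta$ cannot be improved. In ordinary compressed sensing, $2k$ measurements give uniqueness, and the logarithm is needed only for stability. Here uniqueness already needs it, because the unknown network shapes the sensing matrix.

Part (b) shows that the constant $1/2$ in Theorem~\ref{thm:main} is sharp. Let $m=\beta n$ with $\beta<1$. If $\theta<1/2$, degrees proportional to $n$ are recoverable at every level of trust. If $\theta>1/2$ and $\eta$ is small, no placement can handle all networks of degree $\lceil\sqrt n\rceil$ when $n$ is large.

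\subsection{Identifiability for Almost All Weights}
We now return to the count \eqref{eq:old1}. It is insufficient even for a connected network that is fixed before the placement is drawn.

\begin{Prop}\label{prop:ce}
Let $n=2^{21}k$, $m=4k$, $d=25$ and $3/4\le\eta<1$. Give every link of the random placement the weight $\eta/25$. For large $k$, conditions \eqref{eq:old1} and \eqref{eq:old2} hold with $n_i=n-1$ and $\alpha_i=2k/n_i$. However, there is a fixed, strongly connected $\bD$ with $k$-sparse rows that is the unique solution of the $\ell_0$ program with probability at most $2^{20-2k}$.
\end{Prop}

The proof is given in Appendix~\ref{app:ce}. The gap in \cite{wsl} lies in its Proposition~5. The union bound there excludes sets of $r$ agents with fewer than $r$ contacts, while the expansion used afterwards requires about $(d-2)r$ contacts. The example relies on ties among the weights. Once a null set of weights is excluded, much less than \eqref{eq:old1} is needed, and \eqref{eq:old2} can be dropped.

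\begin{Theorem}\label{thm:gen}
Fix $d\ge4$ and $0<\gamma<1$ such that
\begin{equation}\label{eq:gen}
d>\frac{2H(\gamma)}{\gamma\log(1/\gamma)}.
\end{equation}
Fix neighbor sets $S_i\subseteq[n]\setminus\{i\}$ with $|S_i|\le k$, where $k+1\le\gamma m$. With probability $1-O(n^2m^{1-d})$, the random placement has the following property. For Lebesgue almost every network with $\supp(\bd_i)=S_i$ and $\supp(\bb_i)=\Omega_i$ for all $i$, each row is the unique solution of its $\ell_0$ program. The implied constant depends only on $d$ and $\gamma$.
\end{Theorem}

The proof is given in Appendix~\ref{app:gen}. The hypotheses of \cite{wsl} imply $k+1\le m/2$ and $d>4$, which is \eqref{eq:gen} for $\gamma=1/2$. For $k=0.08n$ and $d=5,6,7$, the ratios $m/n$ computed in \cite{wsl} are $0.528$, $0.385$ and $0.319$. Taking $\gamma=0.7$, $0.83$ and $0.9$ lowers them to $0.115$, $0.097$ and $0.089$.

\begin{Remark}
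Every $\gamma<1$ satisfies \eqref{eq:gen} for a large constant $d$, and this is the best possible range. If $|S_i|+d>m$, then the vectors $\bx_j$, $j\in S_i$, and the unit vectors indexed by $\Omega_i$ are linearly dependent. Each has entry sum one, so a small step along a dependency gives a second feasible row with the same support.
\end{Remark}

\section{Conclusions}\label{sec:conc}
Stubborn agents do not have to dominate a network in order to reveal it. A linear program recovers sparse trust matrices at any positive level of trust, as long as each contact's share stays bounded below one half. At a fixed trust level $\eta\le1/2$ and for $k\ge\eta^{-2}+\log n$, the number of stubborn agents needed is of order $k\log(n/k)$ for all weights. For almost all weights it is close to $k$.

Three questions remain open. Our upper bound contains the product of $\eta^{-2}$ and $\log(n/k)$, while the lower bound contains their sum. The boundary case $\theta=1/2$ is not settled. Finally, Theorem~\ref{thm:gen} concerns the $\ell_0$ program, and we do not know an efficient method that attains its count.

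\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has three parts. We show that the placement is an expander, deduce a null space property for $\bA$, and transfer that property to $\bX$.

\subsection{Expansion}
A \emph{link} is a pair $(j,s)$ with $s\in\Omega_j$. For $T\subseteq[n]$, let $\Omega(T)=\bigcup_{j\in T}\Omega_j$ and $\Delta(T)=d|T|-|\Omega(T)|$. Given an ordering of $T$, call a link $(j,s)$ with $j\in T$ \emph{old} if an earlier agent is linked to $s$, and \emph{new} otherwise. Each $s\in\Omega(T)$ has exactly one new link, so every ordering has $\Delta(T)$ old links.

\begin{Prop}
Except with the probability stated in Theorem~\ref{thm:main},
\begin{equation}\label{eq:exp}
\Delta(T)\le t|T|\qquad\text{whenever }|T|\le K.
\end{equation}
\end{Prop}
\pf Singletons have $\Delta=0$. Let $|T|=r$ with $2\le r\le K$, and draw the $dr$ links of $T$ one at a time. Given the past, each hits a stubborn agent that was already hit with probability at most $dr/m$. With $\ell=\lfloor tr\rfloor+1$,
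\[
\Pr(\Delta(T)>tr)\le\binom{dr}{\ell}\Big(\frac{dr}m\Big)^{\ell}\le\Big(\frac{ed^2r}{tm}\Big)^{tr},
\]
where we used that the last base is below one by \eqref{eq:m}. There are at most $(en/r)^r$ sets of size $r$. By \eqref{eq:m}, the failure probability is therefore at most $\sum_{r=2}^K[\delta(r/K)^{t-1}]^r$. This sum is at most $\delta^2/(1-\delta)\le\delta$. With $\tau=\min\{t-1,1\}$, it is also at most $K^{-2\tau}\sum_rr^22^{-r}\le6K^{-2\tau}$. \epf

\subsection{A null space property for the share matrix}
Assume \eqref{eq:exp} from now on. Fix an $(\eta,\theta)$-network and an agent $i$, and define
\[
\rho(\bv)=\sum_{s\notin\Omega_i}|(\bA^T\bv)_s|,\qquad\bv\in\mathbb{R}^n .
\]
This quantity does not depend on $v_i$. We begin with sparse vectors.

\begin{Lemma}\label{lem:sparse}
Let $v_i=0$ and $\|\bv\|_0<K$. Then
\begin{equation}\label{eq:rip}
\rho(\bv)\ge(1-2t\theta)\|\bv\|_1-2t\theta\|\bv\|_\infty .
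\end{equation}
If also $(t-1)(\|\bv\|_0+1)<1$, then $\rho(\bv)\ge\sigma^2\|\bv\|_1$.
\end{Lemma}
\pf Give the link $(j,s)$ the mass $A_{js}|v_j|$. Consider an ordered set $T\supseteq\supp(\bv)$ such that either $i$ is its first element or $\Omega(T)\cap\Omega_i=\emptyset$. In both cases, the new links of the agents $j\ne i$ end outside $\Omega_i$. For $s\in\Omega(T)\setminus\Omega_i$, the value $|(\bA^T\bv)_s|$ is at least the mass of the new link at $s$ minus the masses of the old links at $s$. If agent $j$ has $o_j$ old links, they carry at most $\theta o_j|v_j|$ of its total mass $|v_j|$. Summing over $s$ gives
\begin{equation}\label{eq:basic}
\rho(\bv)\ge\sum_{j\in T}(1-2\theta o_j)|v_j| .
\end{equation}

To prove \eqref{eq:rip}, put $i$ first and then $\supp(\bv)$ in order of decreasing magnitude. By \eqref{eq:exp}, the first $r$ agents after $i$ have at most $t(r+1)$ old links. Summation by parts gives $\sum_jo_j|v_j|\le t\|\bv\|_1+t\|\bv\|_\infty$, and \eqref{eq:rip} follows from \eqref{eq:basic}.

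For the second claim, call two agents adjacent if they share a contact. Both $\rho$ and the $\ell_1$ norm are additive over the connected components of $\supp(\bv)\cup\{i\}$. We may thus assume that $\bv$ is supported on one component $T$. Order $T$ so that each agent after the first is adjacent to an earlier one, starting from $i$ if $i\in T$. Then \eqref{eq:basic} applies, and $o_j\ge1$ for every agent but the first. On the other hand, $\sum_jo_j\le t|T|<|T|+1$. Hence $o_j\le1$ for all $j$, except possibly for one agent $j^*$ with $o_{j^*}=2$.

If there is no exception, \eqref{eq:basic} gives $\rho(\bv)\ge\sigma\|\bv\|_1$. Otherwise it gives $\rho(\bv)\ge\sigma\|\bv\|_1-2\theta|v_{j^*}|$. In this case, repeat the summation using only those $s$ whose new link belongs to $j^*$ or to a later agent. The old links of $j^*$ and the links of earlier agents do not end there, and each later agent contributes a non-negative amount. Thus $\rho(\bv)\ge\sigma|v_{j^*}|$. The two bounds yield $\sigma\|\bv\|_1\le(1+2\theta/\sigma)\rho(\bv)=\rho(\bv)/\sigma$. \epf

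The next lemma passes from sparse vectors to arbitrary ones. We enlarge a set until its surroundings form a forest, in which each layer needs $\lambda$ times the mass of the previous layer to cancel it.

\begin{Lemma}\label{lem:clos}
Take the parameters in (a), and let $i\in U_0\subseteq[n]$ with $|U_0|\le k+1$. There is a set $U\supseteq U_0$ with $|U|<5L|U_0|$ such that
\[
\rho(\bv_U)\le\rho(\bv)+\lambda^{-L}\|\bv\|_1\qquad\forall\,\bv .
\]
\end{Lemma}
\pf Call a set $P$ disjoint from $U$ a \emph{shortcut} if $|P|\le2L$ and $\Delta(U\cup P)\ge\Delta(U)+|P|+1$. Start from $U=U_0$ and add shortcuts as long as one exists. After $a$ additions,
\[
|U|\le|U_0|+2La,\qquad\Delta(U)\ge|U|-|U_0|+a .
\]
If $a$ reached $2|U_0|$, we would have $|U|\le5L|U_0|\le K$. Then \eqref{eq:exp} would give $|U_0|\le(t-1)|U|\le|U_0|/2$, which is impossible. The process thus stops earlier, at a set $U$ with $|U|<5L|U_0|$ and no shortcut.

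Put $V_0=U$ and $\Gamma_0=\Omega(U)$. For $l\ge1$, let $V_l$ be the set of agents outside $V_0,\dots,V_{l-1}$ that have a link to $\Gamma_{l-1}$, and let $\Gamma_l=\Omega(V_l)\setminus(\Gamma_0\cup\dots\cup\Gamma_{l-1})$. Links from $V_l$ end in $\Gamma_{l-1}\cup\Gamma_l$, and links to $\Gamma_l$ come from $V_l\cup V_{l+1}$. Each agent in $V_l$ ends a \emph{chain} $j_1\in V_1,\dots,j_l\in V_l$ of consecutively adjacent agents. If a union of chains is appended to $U$ layer by layer, each appended agent has at least one old link. This has two consequences for $1\le l\le L$.
\begin{itemize}
\item Each $j\in V_l$ has exactly one link to $\Gamma_{l-1}$. Suppose that it had links to both $s$ and $s'$. Append chains ending at agents of $V_{l-1}$ linked to $s$ and to $s'$ (none are needed if $l=1$), and then append $j$. Now $j$ has two old links, so we have appended a shortcut.
\item Each $s\in\Gamma_l$ has exactly one link from $V_l$. Suppose that it had links from both $j$ and $j'$, and append their chains. The later of $j,j'$ has an old link to $\Gamma_{l-1}$ and another to $s$, which again gives a shortcut.
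\end{itemize}

Let $M_l=\|\bv_{V_l}\|_1$ and $\rho_l=\sum_{s\in\Gamma_l\setminus\Omega_i}|(\bA^T\bv)_s|$, and note that $\Omega_i\subseteq\Gamma_0$. For $1\le l\le L$, the links from $V_l$ to $\Gamma_{l-1}$ have mass at most $\theta M_l$. The other links from $V_l$ have mass at least $(1-\theta)M_l$ and have distinct ends in $\Gamma_l$. The triangle inequality gives
\[
\rho(\bv_U)\le\rho_0+\theta M_1,\qquad(1-\theta)M_l\le\rho_l+\theta M_{l+1}\quad(1\le l<L).
\]
The second inequality implies $\theta M_l\le\rho_l+\lambda^{-1}\theta M_{l+1}$. Iterating, we get $\rho(\bv_U)\le\sum_l\rho_l+\lambda^{1-L}\theta M_L$. The claim follows because $\theta\le1/\lambda$. \epf

\begin{Prop}\label{prop:nsp}
In both cases (a) and (b), every $\bv\in\mathbb{R}^n$ and every $S\subseteq[n]\setminus\{i\}$ with $|S|\le k$ satisfy
\[
\|\bv_S\|_1\le\frac\eta4\|\bv\|_1+C\rho(\bv).
\]
\end{Prop}
\pf We may assume that $v_i=0$.

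\emph{Case (a).} Let $E=\rho(\bv)+\lambda^{-L}\|\bv\|_1$. For $j\ne i$, Lemma~\ref{lem:clos} with $U_0=\{i,j\}$ gives a set $U$ with $\|\bv_U\|_0+1\le|U|<10L\le K$. The second claim of Lemma~\ref{lem:sparse} then gives $\sigma^2|v_j|\le\rho(\bv_U)\le E$. Hence $\|\bv\|_\infty\le E/\sigma^2$.

Next we note that $L\ge1/(5\sigma)$. This is clear if $\sigma\ge1/5$, and otherwise it follows from $\log\lambda\le2\sigma/(1-\sigma)\le5\sigma/2$. Therefore $1-2t\theta\ge\sigma-\frac1{10L}\ge\sigma/2$. Apply Lemma~\ref{lem:clos} to $U_0=S\cup\{i\}$, and then \eqref{eq:rip} to $\bv_U$:
\[
\frac\sigma2\|\bv_S\|_1\le\rho(\bv_U)+\|\bv\|_\infty\le\frac{2E}{\sigma^2}.
\]
The claim follows since $4\lambda^{-L}/\sigma^3\le\eta/4$.

\emph{Case (b).} Here we follow \cite{bgiks}. Sort $[n]\setminus\{i\}$ by decreasing $|v_j|$ and cut it into blocks $T_0,T_1,\dots$ of size $k$, the last possibly shorter. It suffices to treat $S=T_0$. For $l\ge1$, at most $\Delta(T_0\cup T_l)\le2tk$ links go from $T_l$ to $\Omega(T_0)$, and each has mass at most $\theta\|\bv_{T_{l-1}}\|_1/k$. Hence $\rho(\bv_S)\le\rho(\bv)+2t\theta\|\bv\|_1$. By \eqref{eq:rip}, $\|\bv_S\|_1\le\rho(\bv_S)+4t\theta\|\bv\|_1$. The claim follows since $6t\theta\le\eta/4$. \epf

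\subsection{Transfer through the network}
\begin{Prop}\label{prop:tr}
For $\bh\in\mathbb{R}^n$, let $R(\bh)=\sum_{s\notin\Omega_i}|(\bX^T\bh)_s|$. Every $S\subseteq[n]\setminus\{i\}$ with $|S|\le k$ satisfies
\begin{equation}\label{eq:tr}
\frac\eta4\|\bh\|_1\le\|\bh_{S^c}\|_1-\|\bh_S\|_1+\frac{2C}\eta R(\bh).
\end{equation}
\end{Prop}
\pf Let $\bu=(\bI-\bD)^{-T}\bh$ and $v_j=\eta_ju_j$. Then $\bX^T\bh=\bB^T\bu=\bA^T\bv$, so $R(\bh)=\rho(\bv)$. The row sums of $\bD$ give
\[
\|\bD^T\bu\|_1\le\sum_j(1-\eta_j)|u_j|=\|\bu\|_1-\|\bv\|_1 .
\]
Since $\bh=\bu-\bD^T\bu$, the triangle inequality on $S$ and on $S^c$ yields
\begin{align*}
\|\bh_{S^c}\|_1-\|\bh_S\|_1&\ge\|\bu\|_1-2\|\bu_S\|_1-\|\bD^T\bu\|_1\\
&\ge\|\bv\|_1-\frac2\eta\|\bv_S\|_1\;\ge\;\frac12\|\bv\|_1-\frac{2C}\eta R(\bh),
\end{align*}
where the last step is Proposition~\ref{prop:nsp}. Finally, $\|\bh\|_1\le2\|\bu\|_1\le2\|\bv\|_1/\eta$. \epf

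We can now finish the proof of Theorem~\ref{thm:main}. Exchanging $\bX$ and $\hat\bX$ changes the residual in \eqref{eq:lp} by at most $2\epsilon$, because $\|\bd\|_1\le1$. By \eqref{eq:X}, the true row is therefore feasible, and $\bh=\hat\bd-\bd_i$ satisfies
\[
\|\bX^T\bh+\hat\bb-\bb_i\|_1\le4\epsilon .
\]
This gives $R(\bh)\le4\epsilon$. Since $\bX$ is row-stochastic, it also gives the second bound in \eqref{eq:err}. Let $S\not\ni i$ index the $k$ largest entries of $\bd_i$. From $\|\hat\bd\|_1\le\|\bd_i\|_1$ we get $\|\bh_{S^c}\|_1-\|\bh_S\|_1\le2\,{\rm tail}_k(\bd_i)$, and \eqref{eq:tr} gives the first bound in \eqref{eq:err}.

For the $\ell_0$ program, let $(\bd,\bb)$ be feasible with $\|\bd\|_0\le\|\bd_i\|_0\le k$. Then $\bh=\bd-\bd_i$ has $R(\bh)=0$, and its support splits into two sets of size at most $k$ that avoid $i$. Adding \eqref{eq:tr} for these two sets gives $\bh={\bf 0}$, and then $\bb=\bb_i$. \epf

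\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We first convert a null vector of $\bA^T$ into two indistinguishable networks, and then construct suitable null vectors. Since $\bA\one=\one$, the positive part $\bv^+$ and the negative part $\bv^-$ of a null vector both have mass $\|\bv\|_1/2$.

\begin{Lemma}\label{lem:real}
Let $0<\eta<1$ and $1\le q\le k$. Let $\bA^T\bv={\bf 0}$, with $v_i=0$ for some $i$. Suppose that, for each of $\bv^+$ and $\bv^-$, the non-zero entries $w_1\ge\dots\ge w_M$ satisfy
\begin{equation}\label{eq:real}
q\le M\le k+qk,\qquad\sum_{l>k-q}w_l\le\frac{1-\eta}\eta\,q\,w_q .
\end{equation}
Then $\bA$ is not $(\eta,k)$-revealing.
\end{Lemma}
\pf Treat each sign separately, and name its agents by their ranks. Agents of rank at most $k$ are \emph{roots}, and the others are \emph{leaves}. Assign to each root $a\le q$ the leaves $k+a,\,k+a+q,\,k+a+2q,\dots$, of which there are at most $k$. Each leaf entry $w_l$ is at most the mean of $w_{l-q+1},\dots,w_l$. The leaves of $a$ therefore have total mass at most
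\[
\frac1q\sum_{l>k-q}w_l\le\frac{1-\eta}\eta\,w_a .
\]

For every root $a$, let $W_a$ be $w_a$ plus the mass of its leaves. Set $\eta_a=w_a/W_a\ge\eta$, and set $D_{al}=w_l/W_a$ for each of its leaves $l$. Every agent $j\ne i$ that is not a root of either sign gets $\eta_j=1$, so that $\bx_j=\ba_j$. By \eqref{eq:X}, the sum of $W_a\bx_a$ is $\bA^T\bv^+$ over the positive roots and $\bA^T\bv^-$ over the negative roots. These two vectors are equal.

Finally, set $\eta_i=\eta$. Let agent $i$ give the weight $2(1-\eta)W_a/\|\bv\|_1$ to each positive root $a$ in one network, and to each negative root $a$ in the other. Nobody trusts $i$, and $\bx_i$ is the same in both networks. Hence they have the same $\bX$. \epf

\subsection{Part (a)}
Suppose that \eqref{eq:lb} fails for $c=2^{-18}$. Then $m<cn$ and $m<ck^2$, so $k>512$. Moreover, $m<2ck\eta^{-2}$ or $m<2ck\log(n/k)$. We verify \eqref{eq:real} in three cases, using $(1-\eta)/\eta\ge1/(2\eta)\ge1$.

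\emph{Case 1: $m\le k$.} Take a non-zero null vector supported on $m+1<n$ agents. It has between $1$ and $k$ entries of each sign, so \eqref{eq:real} holds with $q=1$.

\emph{Case 2: $k<m<2ck\eta^{-2}$.} Take a block of $2m$ agents, and let $\bm\Pi$ be the orthogonal projector onto the null vectors supported on it. Its trace is at least $m$. Hence its $k$ largest diagonal entries, indexed by $S$, sum to at least $k/2$. Averaging over signs gives a vector $\bm\xi$, equal to $\pm1$ on $S$ and zero elsewhere, with $\bm\xi^T\bm\Pi\bm\xi\ge k/2$. The null vector $\by=\bm\Pi\bm\xi$ then satisfies
\[
\|\by_S\|_1\ge k/2,\qquad\|\by\|_2\le\sqrt k,\qquad\|\by\|_1\le\sqrt{2mk}.
\]
If $p$ entries of $\by_S$ have magnitude at least $1/4$, then $k/2\le k/4+\sqrt{pk}$, so $p\ge k/16$. After a change of sign if needed, at least $q=\lceil k/32\rceil$ entries of $\by$ are at least $1/4$.

Construct $\by'$ in the same way on a disjoint block, and let $\bv=\by-\by'$. It has a zero entry since $4m<n$. For each sign we have $w_q\ge1/4$, $M\le4m\le qk$ and
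\[
\sum_lw_l\le\sqrt{2mk}\le\frac{2\sqrt c\,k}\eta=\frac k{256\eta}\le\frac{1-\eta}\eta\,q\,w_q .
\]

\emph{Case 3: $k<m<2ck\log(n/k)$.} Let $r=\lfloor k/2\rfloor$ and $q=\lceil r/4\rceil$. By \cite[Lemma~10.12]{fr}, there are at least $(\frac{n-1}{4r})^{r/2}$ subsets of $[n-1]$ of size $r$ whose pairwise intersections have size less than $r/2$. Since $\log(n/k)>1/(2c)$, the logarithm of this number is at least $\frac k{10}\log(n/k)>m\log17$.

Consider the space of the vectors $\bA^T\bz$ with $z_n=0$, equipped with the norm
\[
\|\by\|_*=\min\{\|\bz\|_1:\bA^T\bz=\by,\ z_n=0\}.
\]
It has dimension at most $m$. By comparing volumes, its ball of radius $r$ contains at most $17^m$ points at mutual distances above $r/8$. Every point $\bA^T\one_P$ with $P$ in our family lies in this ball. Hence there are distinct $P,Q$ in the family and a null vector
\[
\bv=\one_P-\one_Q+\bz,\qquad\|\bz\|_1\le r/8,\qquad v_n=0 .
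\]
Choosing $\bz$ as a basic solution of the $\ell_1$ minimization ensures that $\|\bz\|_0\le m$.

Both $P\setminus Q$ and $Q\setminus P$ have more than $r/2$ elements, and at most $r/4$ entries of $\bz$ exceed $1/2$ in magnitude. Thus $w_q\ge1/2$ for each sign. Also $M\le r+m\le k+qk$. The positive entries outside $P$, and the negative entries outside $Q$, are bounded in magnitude by the corresponding entries of $\bz$. Since $k-q\ge r$, we obtain $\sum_{l>k-q}w_l\le\|\bz\|_1\le r/8\le qw_q$. \epf

\subsection{Part (b)}
Let $q=\lceil m/k\rceil\le k$. Take a maximum matching in the graph of links, and let $F$ be the set of unmatched ordinary agents. Then $|F|\ge n-m>2q$. Let $\Gamma$ be the set of stubborn agents reachable from $F$ by alternating paths. They are all matched, since there is no augmenting path. If $J$ is the set of their partners, then $|J|=|\Gamma|$ and $\Omega(F\cup J)=\Gamma$.

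Let each agent in $J$ give the share $\theta$ to its partner and $\frac{1-\theta}{d-1}$ to each other contact. The remaining agents use equal shares. For $\bz$ supported on $J$,
\[
\|\bA^T\bz\|_1\ge\theta\|\bz\|_1-(1-\theta)\|\bz\|_1=(2\theta-1)\|\bz\|_1 .
\]
Hence $\bA^T$ maps $\mathbb{R}^J$ bijectively onto $\mathbb{R}^\Gamma$. For disjoint $P,Q\subset F$ of size $q$, there is thus a null vector $\bv=\one_P-\one_Q+\bz$ with $\bz$ supported on $J$ and $\|\bz\|_1\le2q/(2\theta-1)$. It vanishes on the rest of $F$. For each sign we have $w_q\ge1$, $M\le q+m\le k+qk$ and
\[
\sum_lw_l\le q+\frac q{2\theta-1}\le\frac{2q}{2\theta-1}\le\frac{1-\eta}\eta\,q .
\]
Lemma~\ref{lem:real} completes the proof. \epf

\section{Proof of Proposition~\ref{prop:ce}}\label{app:ce}
Condition \eqref{eq:old2} reads $45\eta/25>1$, which holds. As $k\to\infty$, we have $\alpha_i\to\alpha=2^{-20}$ and $\beta_i'\to2\alpha$. The second term in \eqref{eq:old1} then tends to
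\[
3+\frac{H(\alpha)}{\alpha\log2}\le3+\log_2(e/\alpha)<25 .
\]

Let $V=\{n/2+1,\dots,n\}$, and fix $S\subset V$ with $|S|=k-1$. Every agent divides the weight $1-\eta$ equally among its ordinary neighbors, which are chosen as follows. Agent $1$ trusts agent $2$ and the members of $S$. The agents $2,\dots,n/2$ form a directed path, and each also trusts one or two members of $V$, so that all of $V$ is covered. The members of $V$ trust only agent $1$. This graph is strongly connected, and its rows are $k$-sparse for $k\ge3$.

For $j\in V$, we have $\bx_j=\frac\eta{25}\one_{\Omega_j}+(1-\eta)\bx_1$. Define ${\bm f}(S)=\sum_{j\in S}\one_{\Omega_j}$. Suppose that another set $S'\subset V$ of size $k-1$ has ${\bm f}(S')={\bm f}(S)$. Then $\sum_{j\in S'}\bx_j=\sum_{j\in S}\bx_j$, so replacing $S$ by $S'$ in row $1$ gives a different feasible row of equal sparsity.

For any placement, ${\bm f}$ takes at most $\binom{29k}{4k}\le(29e/4)^{4k}\le2^{18k}$ values on the $(k-1)$-subsets of $V$. There are at least $2^{20(k-1)}$ such subsets. At most a fraction $2^{20-2k}$ of them can therefore have a value shared with no other. The sets $\Omega_j$ are exchangeable, so the probability of having an unshared value is the same for every subset. For our fixed $S$, it is thus at most $2^{20-2k}$. \epf

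\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
We show that the following condition holds with the stated probability, and then that it implies the conclusion:
\begin{equation}\label{eq:hall}
\text{for all $i$ and all $l\ne i$, the set $S_i\cup\{l\}$ can be matched by links into $[m]\setminus\Omega_i$.}
\end{equation}

Suppose that \eqref{eq:hall} fails for a pair $(i,l)$. By Hall's theorem, some $r\le\gamma m$ agents of $S_i\cup\{l\}$ have all their contacts in the union of $\Omega_i$ and a set of size $r-1$. Their contacts are independent of $\Omega_i$. For a given $r$, this event has probability at most
\[
\binom{k+1}r\binom m{r-1}\Big(\frac{r-1+d}m\Big)^{dr}\le e^{d^2}\binom mr\binom m{r-1}\Big(\frac rm\Big)^{dr}=:p_r .
\]
For fixed $r$, we have $p_r=O(m^{2r-1-dr})=O(m^{1-d})$.

To treat large $r$, note that $H(x)/(x\log(1/x))$ is increasing. Indeed, it equals $1+\phi(x)/\phi(1-x)$ for the increasing function $\phi(x)=-x^{-1}\log(1-x)$. Let $\nu>0$ be the difference of the two sides of \eqref{eq:gen}. The bounds $\binom m{r-1}\le\binom mr/(1-\gamma)$ and $\binom mr\le e^{mH(r/m)}$ now give $p_r=O((r/m)^{\nu r})$, uniformly in $r\le\gamma m$. For $r\ge d/\nu$, we have $(r/m)^{\nu r}\le(r/m)^d\gamma^{\nu r-d}$, and these terms sum to $O(m^{-d})$. A union bound over $(i,l)$ shows that \eqref{eq:hall} fails with probability $O(n^2m^{1-d})$.

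Now assume \eqref{eq:hall} and fix $i$. Let $\bD_-$ be $\bD$ without row and column $i$, and let $\bB_-$ be $\bB$ without row $i$. Denote the rows of $(\bI-\bD_-)^{-1}\bB_-$ by $\by_j$, $j\ne i$. Solving the equations \eqref{eq:X} of the agents $j\ne i$ gives
\[
\bx_j=\by_j+\pi_j\bx_i,\qquad\pi_j=1-\one^T\by_j\in[0,1).
\]
Neither $\by_j$ nor $\pi_j$ depends on row $i$ of the network. Put $\pi_i=0$, and let a bar denote deletion of the coordinates in $\Omega_i$. Every feasible point of the $\ell_0$ program satisfies
\begin{equation}\label{eq:red}
\bar\bx_i=\sum_{j\ne i}\frac{d_j}{1-\bm\pi^T\bd}\;\bar\by_j ,
\end{equation}
where $d_j$ are the entries of $\bd$ and the denominator is positive.

For $l\ne i$, the matching in \eqref{eq:hall} selects a square minor of the vectors $\bar\by_j$, $j\in S_i\cup\{l\}$. This minor is a rational function of the rows other than $i$. It equals $\pm1$ at a boundary point of the parameter set, where $\bD_-={\bf 0}$ and each matched agent trusts only its partner. It is therefore non-zero almost everywhere. Fix the rows other than $i$ so that all these minors are non-zero. Then $\{\bar\by_j:j\in S_i\cup\{l\}\}$ is linearly independent for every $l\ne i$.

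Write ${\cal Y}_T={\rm span}\{\bar\by_j:j\in T\}$. Let $T\subseteq[n]\setminus\{i\}$ with $|T|\le|S_i|$ and $T\ne S_i$. If ${\cal Y}_T$ contained ${\cal Y}_{S_i}$, counting dimensions would give $|T|=|S_i|$ and ${\cal Y}_T={\cal Y}_{S_i}$. Any $l\in T\setminus S_i$ would then contradict the independence. So ${\cal Y}_T\cap{\cal Y}_{S_i}$ is a proper subspace of ${\cal Y}_{S_i}$. For almost every row $i$, the vector $\sum_jD_{ij}\bar\by_j$ avoids these finitely many subspaces. By \eqref{eq:red}, it is a positive multiple of $\bar\bx_i$.

It follows that every feasible $\bd$ with $\|\bd\|_0\le|S_i|$ has support $S_i$. By independence, \eqref{eq:red} determines ${\bm g}=\bd/(1-\bm\pi^T\bd)$, and hence $\bd={\bm g}/(1+\bm\pi^T{\bm g})$. Thus $\bd=\bd_i$ and $\bb=\bb_i$. Fubini's theorem and a finite union over $i$ complete the proof. \epf

\end{document}
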